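# The Price of Unknown Drift in Online Density Estimation From Distorted Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study online density estimation against a drifting exponential family when the samples are seen only through a channel and the sufficient statistic has no unbiased estimator of finite variance. Suppose that reducing the bias to $b$ costs variance of order $b^{-\gamma}$. For horizon $T$ and known total drift $C\in[1,T]$, we show that the minimax log-loss regret is $T(C/T)^\rho$ up to logarithmic factors, where $\rho=\min\{2/3,\,4/(5+\gamma),\,2/(1+\gamma)\}$. For unknown drift, we determine the whole tradeoff between the regret against stationary and drifting sources. Ignorance of the drift is free, up to logarithms, if and only if $\gamma\le2/5$. The regret $((1+C)T)^{1/2}$ remains attainable if and only if $\gamma\le3$ when $C$ is known, and if and only if $\gamma\le9/4$ when it is not. Our estimators are explicit. They predict outside the exponential family, which is necessary.**

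***Index Terms*— Dynamic regret, exponential family, individual sequences, noisy channel, nonstationary source, online density estimation.**

## I. Introduction

Data streams are often quantized, privatized, or corrupted before a learner sees them. We consider a sequence $x_1,\dots,x_T$ that is arbitrary but fixed in advance. A known memoryless channel turns $x_t$ into $y_t$. At time $t$, the learner declares a density $\hat f_t$ based on $y_1,\dots,y_{t-1}$ and is charged the log-loss of the clean sample $x_t$.

The competing densities, with respect to a probability measure $\nu$, are

$$f_\alpha(x)=\exp(-\langle\alpha,\mathcal T(x)\rangle-A(\alpha)),\qquad\alpha\in S\subset\mathbb R^d.$$

We assume that $\|\mathcal T\|\le1$, that $\mathcal T$ has nonsingular covariance, and that $S$ is compact and convex with $0$ in its interior. Let $D=\max_{\alpha\in S}\|\alpha\|$. For $0\le C\le T$, the regret of an estimator is

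$$R_T(C)=\sup\ \mathbf E\sum_{t=1}^T\big(-\log\hat f_t(x_t)+\log f_{\alpha_t}(x_t)\big).$$

The supremum is over all clean sequences and all paths in $S$ with drift $\sum_{t\ge2}\|\alpha_t-\alpha_{t-1}\|\le C$. The expectation is over the channel. The infimum of $R_T(C)$ over estimators is denoted by $R_T^*(C)$.

Without distortion, Gokcesu and Kozat [1] obtain regret $O(\sqrt{(1+C)T})$ with no knowledge of $C$ by mixing gradient descents with different learning rates; see also [3]. Their Remark 2, like the earlier work [2], handles a channel by assuming an unbiased estimator of $\mathcal T(x_t)$. Curvature has since been used to improve the rate to $1+T^{1/3}C^{2/3}$, up to logarithms [4]–[6]. Heavy-tailed gradient noise is treated in [7]. Gradients with a bias–variance tradeoff are studied in [8], for a fixed competitor and decisions inside the model. For clean data, the benefit of leaving a misspecified model is studied in [9].

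We ask whether the conclusion of [1], that the drift need not be known, survives when the unbiased estimator does not exist. Write $Qg(x)=\mathbf E[g(y)\mid x]$. We say that the channel has *exponent* $\gamma>0$ if there are constants $c,c'>0$ such that the following hold for all small $b>0$.

- **(U)** Some $g$ satisfies $\sup_x\|Qg-\mathcal T\|\le b$ and $\sup_xQ\|g\|^2\le c'b^{-\gamma}$.
- **(L)** Every $g$ with $\int\|Qg-\mathcal T\|\,d\nu\le b$ satisfies $\int Q\|g\|^2d\nu\ge cb^{-\gamma}$.

Our upper bounds use only (U), and our lower bounds use only (L). The symbols $O$ and $\lesssim$ hide constants depending on the family and the channel, and $\tilde O$ also hides powers of $\log T$. Define

$$\rho=\min\Big\{\frac23,\frac4{5+\gamma},\frac2{1+\gamma}\Big\},\qquad\Phi(C)=1+T^{1-2/\gamma}+T(C/T)^\rho,$$

$$\psi_b(C,B)=\min\Big\{Tb^2,\ \frac{CTb^{3-\gamma}}B,\ \frac{C\sqrt T\,b^{1-\gamma}}{\sqrt B},\ (CTb^{1-2\gamma})^{1/3},\ (C^2Tb^{-3\gamma})^{1/4}\Big\},\tag{1}$$

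and $\Psi(C,B)=\sup_{0<b\le1}\psi_b(C,B)$. We make the following contributions.

1) For $1\le C\le T$, we show that $R_T^*(C)$ equals $T(C/T)^\rho$ up to logarithms. Thus the noiseless rate of [4] persists exactly when $\gamma\le1$. Predicting inside the family gives a worse exponent for every $\gamma>0$.

2) For any budget $B\ge\Phi(0)$, one estimator has regret $\tilde O(B+\Phi(C)+\Psi(C,B))$ for all $C$ simultaneously. Conversely, $R_T(0)\le B$ forces $B+R_T(C)\gtrsim\Phi(C)+\Psi(C,B)$ for every $C\in[1,T]$.

3) We deduce the sharp thresholds $2/5$, $9/4$, and $3$ stated in the abstract.

Section II constructs an estimator for known drift, and Section III treats unknown drift. Section IV proves the lower bounds and the thresholds. Section V gives examples, and Section VI concludes.

## II. Basic Density Estimator

We split $\mathcal T$ into pieces that do have unbiased estimators, as in multilevel Monte Carlo [10]. A pilot estimator tracks the source using the coarsest piece. We then tilt its density along the finer pieces to win back what its bias loses.

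### A. Decomposition of the Regret

Choose $\sigma>0$ such that the eigenvalues of $\nabla^2A$ lie in $[\sigma,1]$ on $[-D,D]^d$. With a small absolute constant $c_0$, set

$$L=\lceil\log_2T\rceil+2,\qquad\epsilon=c_0\sigma/L,\qquad b_k=2^{-k}\epsilon/(10L),\quad0\le k\le L.$$

By (U), choose $\bar g_k$ with bias at most $b_k/3$ and second moment $O(b_k^{-\gamma})$. We may take $\sup\|\bar g_0\|=\tilde O(1)$. Indeed, if an estimator has bias $b_0/6$ and second moment $V'$, zeroing it where its norm exceeds $6V'/b_0$ adds bias at most $b_0/6$.

Let $g_0=\bar g_0$, $g_k=\bar g_k-\bar g_{k-1}$, and $\mathcal T_k=Qg_k$. Then $\|\mathcal T_k\|\le b_k$ for $k\ge1$, and $\|\mathcal T-\sum_k\mathcal T_k\|\le1/T$. Given a pilot $\hat\alpha_t\in[-D,D]^d$ and tilts $\beta_t^k\in\mathbb R^d$, we declare

$$\hat f_t(x)\propto f_{\hat\alpha_t}(x)\exp\Big(-\sum_{k=1}^L\langle\beta_t^k,\mathcal T_k(x)\rangle\Big).\tag{2}$$

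Fix the clean sequence and a path with drift at most $C$. Let $\mathbf E_t$ denote expectation given $y_1,\dots,y_{t-1}$, and let $\mu_k(\alpha)=\int\mathcal T_kf_\alpha\,d\nu$. Put

$$\hat m_t^k=g_k(y_t)-\mu_k(\hat\alpha_t),\qquad m_t^k=\mathbf E_t\hat m_t^k,\qquad u_t=\hat\alpha_t-\alpha_t,\qquad U=\mathbf E\sum_t\|u_t\|^2.$$

Apply strong convexity to the loss of the pilot and Hoeffding's lemma to the normalizer in (2). The regret is then at most

$$\sum_{k=0}^L\Gamma_k-\frac\sigma2U+O(1),\tag{3}$$

where $\Gamma_0=\mathbf E\sum_t\langle u_t,m_t^0\rangle$ and, for $k\ge1$,

$$\Gamma_k=\mathbf E\sum_t\Big(\langle u_t+\beta_t^k,m_t^k\rangle+\frac L2b_k^2\|\beta_t^k\|^2\Big).$$

We write $X\preceq Y$ if $X\le c_1\epsilon U+\tilde O(Y)$ for an absolute constant $c_1$. If $\Gamma_k\preceq R$ for every $k$, where $R\ge1$, then (3) is $\tilde O(R)$ because $c_0$ is small.

### B. The Pilot

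We use [4, Theorem 1]: there is an online algorithm with predictions in $[-1,1]$ whose squared-loss regret is $\tilde O(1+T^{1/3}C^{2/3})$ for all labels in $[-1,1]$ and all paths in $[-1,1]$ with drift $C$. The algorithm does not need $C$.

Rescale this algorithm to $[-G,G]$, where $G=1+D+\sup\|\hat m_t^0\|/(2\epsilon)=\tilde O(1)$. Run one copy per coordinate and constrain it as in [11]. Specifically, clip its output $\tilde\alpha_t$ to $[-D,D]$ to obtain $\hat\alpha_t$. Let $\tilde m_t=\hat m_t^0$ if $(\tilde\alpha_t-\hat\alpha_t)\hat m_t^0\ge0$, and let $\tilde m_t=0$ otherwise. Feed back the label $\lambda_t=\hat\alpha_t-\tilde m_t/(2\epsilon)$. In each coordinate,

$$u_t\hat m_t^0\le(\tilde\alpha_t-\alpha_t)\tilde m_t\le\epsilon u_t^2+\epsilon\big((\tilde\alpha_t-\lambda_t)^2-(\alpha_t-\lambda_t)^2\big).$$

Hence

$$\Gamma_0\preceq1+T^{1/3}C^{2/3}\le\Phi(C).\tag{4}$$

### C. A Scalar Learner

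The next lemma is a variant of Prod [12] that uses the factor of Catoni [13]. Related dynamic bounds appear in [14].

*Lemma 1:* Let $\hat\ell_t\in\mathbb R$ be observed after round $t$, and let $\ell_t=\mathbf E_t\hat\ell_t$. Suppose $\mathbf E_t\hat\ell_t^2\le\omega_t$, where $\omega_t$ is known before the round. Fix $\eta>0$ and $0<\iota\le M$. There is an online rule $W_t\in[0,M]$, with $W_t=0$ whenever $\eta^2\omega_t>1/4$, such that every deterministic sequence $w_t\in[\iota,M]$ satisfies

$$\mathbf E\sum_t(W_t-w_t)\ell_t\le\frac1\eta\Big[\iota+\Big(w_1+\sum_{t\ge2}|w_t-w_{t-1}|\Big)\log\frac M\iota\Big]+2\eta\sum_tw_t\mathbf E\omega_t.$$

*Proof of Lemma 1:* Start from $X_1=\iota$. If $\eta^2\omega_t>1/4$, play $0$ and keep $X_{t+1}=X_t$. Otherwise, play $W_t=X_t$ and obtain $X_{t+1}$ by clipping $X_tF_t$ to $[\iota,M]$, where

$$F_t=\frac{1-\eta\hat\ell_t+\eta^2\hat\ell_t^2/2}{1+\eta^2\omega_t}.$$

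In the second case $|\eta\ell_t|\le1/2$, so $\mathbf E_tF_t\le1-\eta\ell_t$. Since $\log(1+x+x^2/2)\ge x-x^2/2$, we also have $\mathbf E_t\log F_t\ge-\eta\ell_t-2\eta^2\omega_t$.

The function $P_w(X)=X+w\log(M/X)$ is convex with its minimum at $w$, so clipping does not increase it. Therefore,

$$\eta(W_t-w_t)\ell_t\le P_{w_t}(X_t)-\mathbf E_tP_{w_t}(X_{t+1})+2\eta^2w_t\omega_t.$$

This also holds in the first case, where $|\ell_t|\le\sqrt{\omega_t}\le2\eta\omega_t$. Sum over $t$, using $P_w\ge0$ and $|P_w-P_{w'}|\le|w-w'|\log(M/\iota)$ on $[\iota,M]$. □

### D. The Tilts

Fix $k\ge1$ and drop this index. We have $\|m_t\|\le2b$ and $\mathbf E_t\|\hat m_t\|^2\le V$, where $V\ge1$ is a constant multiple of $b^{-\gamma}$. We always use Lemma 1 with $\iota=1/(TV)$, so that $\log(1/\iota)=\tilde O(1)$.

For a real window length $n\in[1,T]$, define the learning rates $\delta_t=1/(11+\min\{t,n\})$. They satisfy $\sum_t\delta_t=\tilde O(T/n)$. Starting from $a_1=\hat\alpha_1$ and $v_1=0$, update

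$$a_{t+1}=(1-\delta_t)a_t+\delta_t\hat\alpha_t,\qquad v_{t+1}=(1-\delta_t)v_t-\delta_t\hat m_t/\epsilon.\tag{5}$$

For the analysis, let $a_t^*$ be the same moving average of $\alpha_t$, and put $\bar u_t=a_t-a_t^*$.

We call $v_t$ the *bet*. It cancels the effect of the slow error $\bar u_t$. With $\chi$ near $b^2$, the next lemma shows that it costs about $b^2V$ per window, rather than $V$.

*Lemma 2:* For $j\in\{0,1\}$ and $0\le\chi\le\epsilon/12$,

$$\mathbf E\sum_t\big(\langle v_t+j\bar u_t,m_t\rangle+\chi\|v_t\|^2\big)\preceq(\chi+b^2)VT/n.$$

Moreover, $\sum_t\|\bar u_t\|^2\le36\sum_t\|u_t\|^2$.

*Proof of Lemma 2:* The variables $\xi_t=\hat m_t-m_t=g_k(y_t)-\mathcal T_k(x_t)$ are independent and centered. Let $\zeta_1=0$ and $\zeta_{t+1}=(1-\delta_t)\zeta_t-\delta_t\xi_t/\epsilon$. Then $\mathbf E\zeta_t=0$. Since $\delta_{t+1}\ge\delta_t(1-\delta_t)$, induction gives $\mathbf E\|\zeta_t\|^2\le2\delta_tV/\epsilon^2$.

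The vector $z_t=v_t+j\bar u_t-\zeta_t$ satisfies $z_1=ju_1$ and

$$z_{t+1}=z_t-\delta_t(z_t-ju_t+m_t/\epsilon).$$

Expand $\|z_{t+1}\|^2$, and use $\delta_t\le1/12$ and $|\langle z_t,u_t\rangle|\le\|z_t\|^2/8+2\|u_t\|^2$. This gives

$$\langle z_t,m_t\rangle+\frac{3\epsilon}4\|z_t\|^2\le\frac\epsilon{2\delta_t}\big(\|z_t\|^2-\|z_{t+1}\|^2\big)+3\epsilon\|u_t\|^2+\frac{3\delta_t}{2\epsilon}\|m_t\|^2.$$

Since $1/\delta_1=12$ and $1/\delta_t-1/\delta_{t-1}\le1$, summation yields

$$\sum_t\Big(\langle z_t,m_t\rangle+\frac\epsilon4\|z_t\|^2\Big)\le9\epsilon\sum_t\|u_t\|^2+\frac3{2\epsilon}\sum_t\delta_t\|m_t\|^2.\tag{6}$$

This calculation is valid for arbitrary inputs $m_t$. Taking $m_t=0$ and $j=1$ proves the second claim.

The Jacobian of $\mu_k$ is $-\operatorname{Cov}_\alpha(\mathcal T_k,\mathcal T)$, which has operator norm at most $b$. Thus $m_t$ lies within $b\|u_t\|$ of the deterministic vector $\mathcal T_k(x_t)-\mu_k(\alpha_t)$. Because $\mathbf E\zeta_t=0$,

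$$\mathbf E\langle\zeta_t,m_t\rangle\le\epsilon\,\mathbf E\|u_t\|^2+\frac{b^2}{4\epsilon}\mathbf E\|\zeta_t\|^2.$$

Finally, $\chi\|v_t\|^2\le\frac\epsilon4(\|z_t\|^2+\|\bar u_t\|^2)+3\chi\|\zeta_t\|^2$. Combining these two bounds with (6) proves the first claim. □

The remaining error $u_t-\bar u_t$ is cancelled by a second vector, which we call the *anchor*. Define

$$\phi_t(e)=\langle e,m_t\rangle+\epsilon\|e\|^2,\qquad\Lambda(n)=C\min\{bn,\sqrt{b^{-\gamma}n}\}.$$

*Lemma 3:* Without knowing $C$, one can compute online vectors $e_t$ with $\|e_t\|\le b/\epsilon$ such that

$$\mathbf E\sum_t\big(\phi_t(e_t)+\langle u_t-\bar u_t,m_t\rangle\big)\preceq1+\Lambda(n).$$

*Proof of Lemma 3:* The lag $w_t=\alpha_t-a_t^*$ satisfies $w_1=0$, $\|w_t\|\le2D$, and

$$w_{t+1}=(1-\delta_t)w_t+\alpha_{t+1}-\alpha_t,$$

where we set $\alpha_{T+1}=\alpha_T$. Taking norms and summing gives $\sum_t\delta_t\|w_t\|\le C$. Hence

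$$\sum_t\|w_t\|\le12nC,\qquad\sum_t\|w_{t+1}-w_t\|\le2C.\tag{7}$$

Let $\Pi$ be the projection onto the ball of radius $b/\epsilon$. This ball contains the minimizer of $\phi_t$, so $\phi_t\circ\Pi\le\phi_t$. Also, $\phi_t\circ\Pi$ is $4b$-Lipschitz. We take

$$e_t=\Pi(a_t+\hat w_t-\hat\alpha_t),$$

where $\hat w_t$ estimates the lag. Note that $a_t+w_t-\hat\alpha_t=\bar u_t-u_t$ and

$$\phi_t(\bar u_t-u_t)+\langle u_t-\bar u_t,m_t\rangle=\epsilon\|\bar u_t-u_t\|^2.$$

By Lemma 2, the right side has expected sum at most $49\epsilon U$. It remains to bound $\mathbf E\sum_t(\phi_t(e_t)-\phi_t(\bar u_t-u_t))$.

If $bn\le\sqrt{b^{-\gamma}n}$, set $\hat w_t=0$. The Lipschitz property and (7) give the bound $48bnC$.

Otherwise, convexity bounds each term by $\langle\hat w_t-w_t,\mathbf E_t\hat\ell_t\rangle$, where

$$\hat\ell_t=\hat m_t+2\epsilon(a_t+\hat w_t-\hat\alpha_t).$$

In each coordinate, let $\hat w_t$ be the difference of two copies of Lemma 1, fed with $\hat\ell_t$ and $-\hat\ell_t$. Use $M=2D+1$, a constant second-moment bound $\omega\asymp V$, and $\eta=1/(2\sqrt{n\omega})$. Compare the copies with $\iota+\max\{\pm w_t,0\}$. Lemma 1 and (7) give $\tilde O(1+C\sqrt{nV})$. □

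For a budget $B\ge\Phi(0)$, call a piece *active* if $Tb^2\ge B$, and define its window by

$$n^\circ=Tb^{2-\gamma}/B\in[1,T].\tag{8}$$

The bound $n^\circ\le T$ is clear for $\gamma\le2$. For $\gamma>2$, it follows from $b^2\ge B/T\ge T^{-2/\gamma}$, which gives $b^{2-\gamma}\le T^{1-2/\gamma}\le B$.

**Algorithm 1: Basic Density Estimator**

1. Take the budget $B$ as input and run the pilot.
2. For each inactive piece, set $\beta_t=0$.
3. For each active piece, set $\beta_t=e_t+v_t$, using the window $n^\circ$.
4. Declare (2), observe $y_t$, and update the pilot, bets, and anchors.

*Theorem 1:* Under (U), Algorithm 1 with $B\ge\Phi(C)$ has $R_T(C)=\tilde O(B)$.

*Proof of Theorem 1:* An inactive piece has $\Gamma\preceq Tb^2\le B$, since $\langle u_t,m_t\rangle\le\epsilon\|u_t\|^2+b^2/\epsilon$.

For an active piece, put $\kappa=L^2b^2\le\epsilon^2/100$. Then $\frac L2b^2\|\beta_t\|^2\le\epsilon\|e_t\|^2+\kappa\|v_t\|^2$. Lemma 2 with $j=1$ and Lemma 3 give $\Gamma\preceq B+\Lambda(n^\circ)$.

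Let $r=B/T\le b^2$. Since $C/T\le r^{1/\rho}$,

$$\frac{\Lambda(n^\circ)}B\le r^{1/\rho-1}\min\Big\{\frac{b^{3-\gamma}}r,\frac{b^{1-\gamma}}{\sqrt r}\Big\}\le1.\tag{9}$$

The last inequality is checked in three cases.

- For $\gamma\le1$, use the second entry and $1/\rho=3/2$.
- For $\gamma\ge3$, use the first entry, $b\ge\sqrt r$, and $1/\rho=(1+\gamma)/2$.
- For $1<\gamma<3$, the geometric mean of the entries with weights $(\gamma-1)/2$ and $(3-\gamma)/2$ is $r^{-(1+\gamma)/4}=r^{1-1/\rho}$.

Together with (3) and (4), this proves the theorem. □

## III. Universal Online Density Estimation

When $C$ is unknown, we use exponentially quantized learning rates, as in [1]. We cannot weight them by likelihood, because the likelihood depends on the clean samples. Instead, we always place the bet that the budget can afford, and we admit the others as their estimated profits emerge from the noise.

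For an active piece, let $(e_t^\circ,v_t^\circ)$ be the anchor and bet for the window $n^\circ$. Let $(e_t^n,v_t^n)$ be those for the powers of two $n\le T$.

**Algorithm 2: Universal Density Estimator**

1. Run Algorithm 1 with $B\ge\Phi(0)$, replacing the tilt of each active piece by

$$\beta_t=e_t+v_t^\circ+\sum_nW_t^nv_t^n,\qquad e_t=\frac{e_t^\circ+\sum_nY_t^ne_t^n}{1+\sum_nY_t^n}.$$

2. Obtain $W_t^n$ from Lemma 1 with $M=1$, $\eta=(\kappa+\epsilon\sqrt{n/T}/200)/V$, and

$$\hat\ell_t=\langle v_t^n,\hat m_t\rangle+\min\{\kappa\|v_t^n\|^2,\sqrt V\|v_t^n\|\},\qquad\omega_t=4V\|v_t^n\|^2.$$

3. Obtain $Y_t^n$ from Lemma 1 with $M=T$, $\eta=\epsilon/(18V)$, and

$$\hat\ell_t^n=\langle e_t^n-e_t,\hat m_t+2\epsilon e_t\rangle,\qquad\omega_t=9V\|e_t^n-e_t\|^2.$$

In step 3, $\eta^2\omega_t\le1/4$ whatever the weights are. Hence the rule always plays $X_t$, and $\omega_t$ is needed only for the update, after $e_t$ has been formed.

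*Theorem 2:* Under (U), Algorithm 2 satisfies, for all $C\in[0,T]$ simultaneously,

$$R_T(C)=\tilde O\big(B+\Phi(C)+\Psi(C,B)\big).$$

*Proof of Theorem 2:* The pilot and the inactive pieces are handled as before. Fix an active piece.

*The anchors.* Let $\ell_t^n=\langle e_t^n-e_t,\nabla\phi_t(e_t)\rangle$, and define $\ell_t^\circ$ likewise. These numbers have magnitude at most $8b^2/\epsilon\le1$, and

$$\ell_t^\circ+\sum_nY_t^n\ell_t^n=0,\qquad\phi_t(e_t)-\phi_t(e_t^n)=-\ell_t^n-\epsilon\|e_t^n-e_t\|^2.\tag{10}$$

The second identity also holds for $e_t^\circ$. Lemma 1 with $w_t=\iota$ gives $\mathbf E\sum_tY_t^n\ell_t^n\le\tilde O(1)$ for every $n$. By (10),

$$\mathbf E\sum_t\big(\phi_t(e_t)-\phi_t(e_t^\circ)\big)\le\tilde O(1).\tag{11}$$

The first identity in (10) now also gives $\mathbf E\sum_tY_t^n\ell_t^n\ge-T-\tilde O(1)$. Apply Lemma 1 with $w_t=T$ and divide by $T$. Since $2\eta\omega_t=\epsilon\|e_t^n-e_t\|^2$, we obtain

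$$\mathbf E\sum_t\big(\phi_t(e_t)-\phi_t(e_t^n)\big)\le\tilde O(V).\tag{12}$$

*The bets.* Let $\Theta_n=\mathbf E\sum_tW_t^n(\langle v_t^n,m_t\rangle+\kappa\|v_t^n\|^2)$. If $W_t^n>0$, then $\kappa\|v_t^n\|\le\eta V\|v_t^n\|\le\sqrt V/4$, so the minimum in step 2 equals its first entry. Thus, for a constant $w\in\{\iota,1\}$, Lemma 1 gives

$$\Theta_n\le w\Big[\mathbf E\sum_t\big(\langle v_t^n,m_t\rangle+\chi\|v_t^n\|^2\big)+\tilde O\big(V\sqrt{T/n}\big)\Big],$$

where $\chi=9\kappa+\epsilon\sqrt{n/T}/25\le\epsilon/12$.

Take $w=\iota$ and use Lemma 2 with $j=0$. The sum of any subset of the $\Theta_n$ is then $\preceq1$. Taking instead $w=1$ and $j=1$ gives

$$\Theta_n+\mathbf E\sum_t\langle\bar u_t^n,m_t\rangle\preceq b^2VT/n+V\sqrt{T/n},\tag{13}$$

where $\bar u_t^n$ is the slow error for window $n$.

*The combination.* The tilt has at most $L+1$ summands and $W_t^n\le1$. By the Cauchy–Schwarz inequality,

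$$\Gamma\le\mathbf E\sum_t\big(\phi_t(e_t)+\langle u_t,m_t\rangle\big)+\mathbf E\sum_t\big(\langle v_t^\circ,m_t\rangle+\kappa\|v_t^\circ\|^2\big)+\sum_n\Theta_n.$$

The middle term is $\preceq B$ by Lemma 2 with $j=0$. We bound the whole expression in three ways.

1) Since $\phi_t(e_t)\le3b^2/\epsilon$, we have $\Gamma\preceq B+Tb^2$.

2) By (11), Lemma 3, and Lemma 2 with $j=1$ for the window $n^\circ$, we have $\Gamma\preceq B+\Lambda(n^\circ)$.

3) By (12), (13), and Lemma 3, we have $\Gamma\preceq B+\Lambda(n)+b^2VT/n+V\sqrt{T/n}$. Rounding down to a power of two extends this to every real $n\in[1,T]$.

Let $R=B+\Phi(C)+\Psi(C,B)$. At least one entry of (1) is at most $R$. If this is true of one of the first three entries, then bound 1 or bound 2 gives $\Gamma\preceq R$.

Otherwise, $Tb^2>R$, and the fourth or fifth entry is at most $R$. The latter condition says that $\Lambda(n_2)\le R$ for $n_2=Tb^{-2\gamma}/R^2$. If $n_2>T$, then $\Lambda(n^\circ)\le R$, and bound 2 applies.

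If $n_2\le T$, let $n_1=Tb^{2-\gamma}/R$. By (8) and (9) with $R$ in place of $B$, we have $n_1\in[1,T]$ and $\Lambda(n_1)\le R$. Bound 3 with $n=\max\{n_1,n_2\}$ then gives $\Gamma\preceq R$. □

*Remark 1:* The proofs apply unchanged to every prefix of the $T$ rounds. Hence an unknown horizon can be handled by restarting at powers of two.

## IV. Lower Bounds

*Theorem 3:* Under (L), every estimator satisfies the following.

1) $R_T(C)\gtrsim1+T^{1/3}C^{2/3}$ for $0\le C\le T$, and $R_T(C)\gtrsim T(C/T)^\rho\gtrsim\Phi(C)$ for $1\le C\le T$.

2) If each $\hat f_t$ equals some $f_\alpha$ with $\alpha\in S$, then $R_T(C)\gtrsim T(C/T)^{2/(3+\gamma)}$ for $1\le C\le T$.

3) If $R_T(0)\le B$ and $B\ge\Phi(0)$, then $B+R_T(C)\gtrsim\psi_b(C,B)$ whenever $0<b\le\min\{1,C\}$.

We first turn (L) into a perturbation of $\nu$, by a duality in the spirit of [16]. For a function $h$, write $\tilde h(y)=\mathbf E[h(x)\mid y]$ with $x\sim\nu$. Norms of functions refer to $\nu$ or to the resulting law of $y$.

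*Lemma 4:* For a sufficiently small constant $c_*\le1/8$ and all $0<\tau\le b\le1$, there is an $h$ with

$$\int h\,d\nu=0,\qquad|h|\le\frac\tau{2b},\qquad\Big\|\int h\mathcal T\,d\nu\Big\|=c_*\tau,\qquad\|\tilde h\|_2^2\le\tau^2b^\gamma.$$

*Proof of Lemma 4:* For small $b'$, let $q'=K(b')^{1+\gamma/2}$, where $K$ is a large constant. Consider the seminorm

$$\mathcal N(F)=\inf_g\{\|F-Qg\|_1+q'\|g\|_2\}$$

on $L^1(\nu)$. Some coordinate $F$ of $\mathcal T$ has $\mathcal N(F)\ge b'/d$. Otherwise there would be an estimator with average bias below $b'$ and second moment below $(b')^{-\gamma}/K^2$, contrary to (L).

The Hahn–Banach theorem gives a linear functional that is dominated by $\mathcal N$ and agrees with it at $F$. It is represented by some $h_0$ with $|h_0|\le1$. Testing it on the functions $Qg$ shows that $\|\tilde h_0\|_2\le q'$, and hence $|\int h_0\,d\nu|\le q'$.

For small $b'$, the function $h_1=(h_0-\int h_0\,d\nu)/4$ therefore satisfies $|h_1|\le1/2$, $\|\tilde h_1\|_2\le q'$, and $\int h_1F\,d\nu\ge b'/(8d)$. Take $b'$ to be a small constant multiple of $b$, and multiply $h_1$ by a suitable factor not exceeding $\tau/b$. □

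*Proof of Theorem 3:* Take $h$ from Lemma 4, with $c_*$ so small that $S$ contains the ball of radius $c_*$. Write $q=\|\tilde h\|_2$ and $\Delta=\int h\mathcal T\,d\nu$.

*The source.* Choose an integer $n\in[1,T]$ and $p\le1/2$, and form $N=\lfloor T/n\rfloor$ blocks of length $n$. Give the blocks independent signs $s$, equal to $+1$ and $-1$ with probability $p/2$ each and to $0$ otherwise. Within a block, draw the samples independently with density $1+sh$. Leftover rounds have $s=0$. We require

$$nq^2\le1,\qquad\tau\le C,\qquad Np\tau\le C.\tag{14}$$

*The competitor.* Let $J=\lfloor C/(2c_*\tau)\rfloor$, so that $J\ge\max\{1,Np\}$. Use $\alpha_t=-s\Delta$ in the first $J$ blocks with $s\ne0$, and use $\alpha_t=0$ elsewhere. The drift is at most $C$.

In these blocks, $\mathbf E\log f_{\alpha_t}(x_t)\ge\|\Delta\|^2/2$, because the eigenvalues of $\nabla^2A$ are at most $1$. If $X$ counts the nonzero signs, then $\min\{X,J\}\ge X-X(X-1)/(2J)$, which has mean at least $Np/2$. Hence

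$$R_T(C)\ge c_2Tp\tau^2-\mathcal G,\qquad c_2=c_*^2/8,\quad\mathcal G=\sum_t\mathbf E\log\hat f_t(x_t).\tag{15}$$

*The learner.* Given the noisy past, $x_t$ has density $1+\hat s_th$, where $\hat s_t$ is the posterior mean of the current sign. Let $Z_t^\pm=\prod_i(1\pm\tilde h(y_i))$, the product being over the earlier rounds of the current block. Then

$$Z_t=1-p+\frac p2(Z_t^++Z_t^-)\ge\frac12,\qquad\hat s_t=\frac{p(Z_t^+-Z_t^-)}{2Z_t}.$$

Here $Z_t$ is the likelihood ratio of those rounds relative to the case of independent samples from $\nu$, whose expectation we denote by $\mathbf E_0$. With $i$ factors, $\mathbf E_0(Z^\pm)^2=(1+q^2)^i$ and $\mathbf E_0Z^+Z^-=(1-q^2)^i$. Since $nq^2\le1$,

$$\mathbf E_0(Z_t\hat s_t)^2\le2p^2nq^2,\qquad\mathbf E\hat s_t^2\le4p^2nq^2.\tag{16}$$

Similarly, the likelihood ratio of a complete block has second moment at most $1+p^2(nq^2)^2$.

The conditional gain in round $t$ is at most the relative entropy of $(1+\hat s_th)\nu$ from $\nu$, which is at most $\hat s_t^2\|h\|_2^2$. Therefore,

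$$\mathcal G\le\mathcal H:=Tp^2n\tau^4b^{\gamma-2}.\tag{17}$$

If $\hat f_t=f_\alpha$, the conditional gain is at most $-\hat s_t\langle\alpha,\Delta\rangle-\sigma\|\alpha\|^2/2\le\hat s_t^2\tau^2/(2\sigma)$. For such estimators, $\mathcal G\lesssim Tp^2\tau^2$.

*Parts 1 and 2.* Let $\theta=C/T$. Take $n=\lfloor n_0\rfloor$ and $p=cp_0$, where $c$ is a small constant and the other parameters are as follows.

| Estimators | $\tau$ | $b$ | $n_0$ | $p_0$ | $Tp_0\tau^2$ |
|---|---|---|---|---|---|
| All | $\theta^{1/3}$ | $1$ | $\tau^{-2}$ | $1$ | $T\theta^{2/3}$ |
| All | $\theta^{1/(5+\gamma)}$ | $\tau$ | $\tau^{-2-\gamma}$ | $\tau^2$ | $T\theta^{4/(5+\gamma)}$ |
| All | $\theta^{1/(1+\gamma)}$ | $\tau$ | $\tau^{-\gamma}$ | $1$ | $T\theta^{2/(1+\gamma)}$ |
| In the family | $\theta^{1/(3+\gamma)}$ | $\tau$ | $\tau^{-2-\gamma}$ | $1$ | $T\theta^{2/(3+\gamma)}$ |

Every row has $n_0\tau^2b^\gamma\le1$ and $Tp_0\tau/n_0=C$. For $C\ge1$, it follows that $n\le T$, that (14) holds, and that $\mathcal G\lesssim cTp\tau^2$. By (15), the regret is at least a constant times the last column.

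The first row remains valid for $C\ge T^{-1/2}$. At $C=T^{-1/2}$ it has $n=T$, so its competitor is constant and $R_T(0)\gtrsim1$. Finally, $\rho<\min\{1,2/\gamma\}$ gives $\Phi(C)\lesssim T\theta^\rho$ for $C\ge1$.

*Part 3.* We combine a second-moment argument [17] with a constrained-risk argument in the spirit of [18]. Suppose, in addition to (14), that

$$Np^2(nq^2)^2\le1.\tag{18}$$

Let $H_t=\|\hat f_t^{1/2}-1\|_2$. Comparison with $\alpha=0$ gives

$$\sum_t\mathbf E_0H_t^2\le-\sum_t\mathbf E_0\log\hat f_t(x_t)\le B.$$

Since $\log f\le2(\sqrt f-1)$, the conditional gain against our source is at most $2|\hat s_t|\,\|h\|_2H_t$.

Under $\mathbf E_0$, the likelihood ratio of the completed blocks is independent of $Z_t\hat s_t$. By (18), its second moment is at most $e$. Changing measure and applying (16) and the Cauchy–Schwarz inequality gives

$$\mathcal G\le\frac\tau b\sqrt{2ep^2nq^2}\sum_t(\mathbf E_0H_t^2)^{1/2}\le3\sqrt{B\mathcal H}.\tag{19}$$

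Let $R=\psi_b(C,B)$. We may assume $R\ge B$, so that (8) applies. Put

$$n_0=\min\{n^\circ,Tb^{-2\gamma}/R^2\},\qquad\tau=\min\{b,(n_0b^\gamma)^{-1/2}\},\qquad p_0=R/(T\tau^2).$$

The last four entries of (1) are at least $R$, which says exactly that $Cn_0\tau\ge R$. Also $p_0\le1$. If $\tau=b$, this follows from the first entry. Otherwise, $p_0=Rn_0b^\gamma/T\le\sqrt{n_0/T}\le1$.

Fix a small constant $c$. If $cn_0<1$, then $R\le C/c$, and part 1 suffices. Otherwise, take $n=\lfloor cn_0\rfloor$ and $p=cp_0/2$. Then

$$nq^2\le1,\qquad Np\tau\le\frac R{n_0\tau}\le C,\qquad Np^2(nq^2)^2\le\frac{R^2n_0b^{2\gamma}}T\le1.$$

Together with $\tau\le b\le C$, these verify (14) and (18). Since $n\le cn^\circ$, we have $B\mathcal H\le c(Tp\tau^2)^2$. Now (15) and (19) give $R_T(C)\ge(c_2-3\sqrt c)\,cR/2$. □

*Corollary 1:* Let the channel have exponent $\gamma$.

1) One estimator can achieve $R_T(C)=\tilde O(R_T^*(C))$ for all $C\in[0,T]$ if and only if $\gamma\le2/5$.

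2) With $C$ known, regret $\tilde O(\sqrt{(1+C)T})$ is achievable for every $C$ if and only if $\gamma\le3$.

3) One estimator can achieve $\tilde O(\sqrt{(1+C)T})$ for all $C$ if and only if $\gamma\le9/4$.

Beyond each threshold, the failure is by a power of $T$.

*Proof of Corollary 1:* Part 2 follows from Theorems 1 and 3, since $\rho\ge1/2$ exactly when $\gamma\le3$.

For sufficiency in part 1, take $B=2$. The geometric mean of the third and fifth entries of (1), with weights $1/3$ and $2/3$, gives

$$\psi_b\le(C^2T)^{1/3}b^{(2-5\gamma)/6}.$$

For sufficiency in part 3, take $B=2\sqrt T$. The geometric mean of the first, second, and fourth entries, with weights $1/6$, $1/3$, and $1/2$, gives

$$\psi_b\le\sqrt{CT}\,b^{(9-4\gamma)/6}.$$

Both claims now follow from Theorem 2 and, for part 1, the first bound of Theorem 3.

For necessity, we use part 3 of Theorem 3. Up to logarithms, a successful estimator has budget $B=\Phi(0)$ in part 1 and $B=\sqrt T$ in part 3. We compare exponents of $T$.

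*Part 1 with $2/5<\gamma\le1$.* Take $C=T^{-1/20}$ and $b=T^{-1/4}$. Then $\Phi(C)\asymp T^{3/10}$, while the entries of (1) have exponents

$$\frac12,\quad\frac{4+5\gamma}{20},\quad\frac{4+5\gamma}{20},\quad\frac{7+5\gamma}{30},\quad\frac{18+15\gamma}{80}.$$

All of these exceed $3/10$.

*Part 1 with $\gamma>1$.* Take $C=1$ and $b=T^{-\rho/2}$, so that the first entry has order $\Phi(1)$. With $x=\max\{0,1-2/\gamma\}$, the other four entries have larger exponents if

$$\rho(\gamma-1)>2x,\qquad\rho(1+\gamma)>1+x,\qquad\rho(5+2\gamma)>4,\qquad\rho(8+3\gamma)>6.$$

These hold for $\rho=4/(5+\gamma)$ when $1<\gamma\le3$, and for $\rho=2/(1+\gamma)$ when $\gamma\ge3$. Multiplying $b$ by a small power of $T$ makes all five exponents larger than that of $\Phi(1)$.

*Part 3.* By part 2, we may assume $9/4<\gamma\le3$. Take $C=T^{3/11}$ and $b=T^{-2/11}$. The first entry equals $\sqrt{CT}=T^{7/11}$, and the others have exponents

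$$\frac{5+4\gamma}{22},\quad\frac{15+8\gamma}{44},\quad\frac{12+4\gamma}{33},\quad\frac{17+6\gamma}{44}.$$

All of these exceed $7/11$. Enlarging $b$ as before completes the proof. □

## V. Examples

In both examples $d=1$. We verify (L) through the inequality

$$\int h\mathcal T\,d\nu\le\|Qg-\mathcal T\|_1+\|\tilde h\|_2\|g\|_2,\qquad|h|\le1.\tag{20}$$

### A. Quantization With Random Precision

Let $\nu$ be uniform on $[0,1)$ and let $\mathcal T(x)=x$. The channel reveals the first $J$ binary digits $x^{(1)},\dots,x^{(J)}$, where $J$ is independent of $x$ and $\Pr(J\ge j)=2^{-(2+\gamma)j}$. The estimator

$$g=\sum_{j\le k}2^{-j}x^{(j)}\,\mathbf 1\{J\ge j\}/\Pr(J\ge j)$$

has bias at most $2^{-k}$ and second moment $O(2^{k\gamma})$. The function $h=2x^{(k)}-1$ has $\int h\mathcal T\,d\nu=2^{-k-1}$ and $\|\tilde h\|_2=2^{-k(1+\gamma/2)}$. By (20), the exponent is $\gamma$. Thus every $\gamma>0$ occurs.

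*Remark 2:* In this example, part 2 of Theorem 3 extends to all mixtures of the densities $f_\alpha$, $\alpha\in S$. It therefore covers the estimator of [1] under any choice of weights.

To see this, let $\varphi$ be the logarithm of such a mixture. It is a log-Laplace transform, so $|\varphi|\le D$, $\varphi''\ge0$, and $|\varphi'''|\le2D\varphi''$. Hence $\varphi''$ varies by at most a constant factor on $[0,1]$. Integrating $\varphi$ against the first and second derivatives of a smooth bump then gives $\|\varphi'\|_\infty\lesssim\|\varphi\|_2$. Moreover,

$$-\int\varphi\,d\nu=\int(e^\varphi-1-\varphi)\,d\nu\gtrsim\|\varphi\|_2^2.$$

For $\tau=b$, Lemma 4 is satisfied by a multiple of the digit function above with $b/2\le2^{-k}\le b$. This choice has $|\int h\varphi\,d\nu|\le b\|\varphi'\|_\infty$. The conditional gain is therefore $O(\hat s_t^2b^2)$, which is all that the proof of part 2 uses.

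### B. Additive Laplace Noise

Let $\nu$ be uniform on $[0,2\pi]$, and let $y$ equal $x$ plus standard Laplace noise. Suppose $\mathcal T$ is $2\pi$-periodic with smoothness $s\in(0,2)$, meaning that its second differences at step $\lambda$ are $O(\lambda^s)$.

For smooth periodic $F$, we have $Q(F-F'')=F$. Let $F$ be the convolution of $\mathcal T$ with an even smooth bump of width $\lambda$. The bias is $O(\lambda^s)$ and $|F''|=O(\lambda^{s-2})$, so (U) holds with $\gamma=4/s-2$.

For $\mathcal T\propto\sum_{k\ge0}2^{-ks}\cos(2^kx)$, take $h=\cos(2^kx)$. Two integrations by parts give $|\tilde h|\lesssim4^{-k}$, so (20) yields (L) with the same exponent.

Over this smoothness class, the noiseless rate therefore requires $s\ge4/3$ when the drift is known and $s\ge5/3$ when it is not. The following table gives the regret at $C=1$, up to logarithms.

| $s$ | $\gamma$ | Drift known | Best subject to $R_T(0)=\tilde O(1)$ | Inside the family, at least |
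|---|---|---|---|---|
| $5/3$ | $2/5$ | $T^{1/3}$ | $T^{1/3}$ | $T^{7/17}$ |
| $4/3$ | $1$ | $T^{1/3}$ | $T^{3/7}$ | $T^{1/2}$ |
| $1$ | $2$ | $T^{3/7}$ | $T^{5/9}$ | $T^{3/5}$ |

## VI. Conclusion

For drift $C\ge1$, we have determined up to logarithmic factors the minimax regret of tracking an exponential family through a channel with a polynomial bias–variance tradeoff, together with the price of not knowing the drift. Tracking and adaptation break down at different noise levels. For $2/5<\gamma\le1$, the noiseless rate is attainable for each given drift, yet no single estimator attains it for all drifts. Our guarantees concern expected regret, bounded sufficient statistics, and sequences fixed in advance. The logarithmic factors and the complete tradeoff for $C<1$ remain open.

## References

[1] K. Gokcesu and S. S. Kozat, "Online density estimation of nonstationary sources using exponential family of distributions," *IEEE Trans. Neural Netw. Learn. Syst.*, doi: 10.1109/TNNLS.2017.2740003.

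[2] M. Raginsky, R. M. Willett, C. Horn, J. Silva, and R. F. Marcia, "Sequential anomaly detection in the presence of noise and limited feedback," *IEEE Trans. Inf. Theory*, vol. 58, no. 8, pp. 5544–5562, 2012.

[3] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," in *Proc. NeurIPS*, 2018.

[4] D. Baby and Y.-X. Wang, "Optimal dynamic regret in proper online learning with strongly convex losses and beyond," in *Proc. AISTATS*, 2022, arXiv:2201.08905.

[5] Y.-J. Zhang, P. Zhao, and M. Sugiyama, "Non-stationary online learning for curved losses: Improved dynamic regret via mixability," in *Proc. ICML*, 2025.

[6] Y. Li *et al.*, "Dimension-optimal dynamic regret in exp-concave online learning," arXiv:2610.20187, 2026.

[7] V. Aggarwal, "Parameter-free dynamic regret under heavy-tailed noise," arXiv:2607.27073, 2026.

[8] X. Hu, Prashanth L. A., A. György, and C. Szepesvári, "(Bandit) convex optimization with biased noisy gradient oracles," in *Proc. AISTATS*, 2016.

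[9] A. Marsden, J. Duchi, and G. Valiant, "On misspecification in prediction problems and robustness via improper learning," arXiv:2101.05234, 2021.

[10] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, vol. 63, no. 5, 2015.

[11] A. Cutkosky and F. Orabona, "Black-box reductions for parameter-free online learning in Banach spaces," in *Proc. COLT*, 2018.

[12] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Mach. Learn.*, vol. 66, 2007.

[13] O. Catoni, "Challenging the empirical mean and empirical variance: A deviation study," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 48, no. 4, 2012.

[14] A. Jacobsen and A. Cutkosky, "Parameter-free mirror descent," in *Proc. COLT*, 2022.

[15] A. Sani, G. Neu, and A. Lazaric, "Exploiting easy data in online optimization," in *Proc. NeurIPS*, 2014.

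[16] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

[17] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York, NY, USA: Springer, 2003.

[18] L. D. Brown and M. G. Low, "A constrained risk inequality with applications to nonparametric functional estimation," *Ann. Statist.*, vol. 24, no. 6, 1996.
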